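\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Ball}{\mathbb{B}}
\newcommand{\W}{\mathsf{W}}
\newcommand{\T}{\mathsf{T}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\sg}{\operatorname{SG}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Optimal Wasserstein Regularity of Measure-to-Measure Transformers on Sub-Gaussian Data}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
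A transformer defines an operator on probability measures. Cole, Nelsen, and Furuya recently showed that this operator is H\"older continuous in the $1$-Wasserstein distance on sub-Gaussian inputs. We determine the optimal exponents. The starting point is a stronger property: transformers are \emph{Lipschitz} from the $p$-Wasserstein distance to the $q$-Wasserstein distance once $p$ exceeds an explicit threshold. For every multi-head self-attention layer, we compute this threshold exactly, together with the exact H\"older exponent for all $p$ and $q$. The answer depends on the score matrices and not only on their norms. For deep transformers with prescribed bounds on the weights, the best possible exponent is given by a scalar recursion, and one explicit network attains it for all $p$ and $q$. Even with identity weights, the exponent decays doubly exponentially in the depth. We also find the optimal exponent of cross-attention in its context, derive sampling bounds, and show that H\"older continuity fails for tails heavier than Gaussian.
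\end{abstract}

\section{Introduction}
Transformers \citep{vaswani} are increasingly used to process point clouds, particle ensembles, and other data that represent probability distributions. Such inputs are rarely known exactly. It is therefore important to know how far the output of a transformer can move when its input is perturbed.

The \emph{mean-field} description of attention \citep{vuckovic,sander,geshkovski} makes this a question about the regularity of an operator between spaces of measures. On measures supported in a fixed ball, the operator is Lipschitz in Wasserstein distance, with a constant that can grow exponentially in the squared radius \citep{castin24}. For unbounded data, \citet{cole} proved that transformers preserve sub-Gaussianity and are H\"older continuous in $\W_1$ on sub-Gaussian classes. Their truncation argument gives an explicit exponent for one layer, which they note may be suboptimal, and an unspecified exponent for deep networks. It does not decide whether any loss of exponent is necessary.

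This paper shows that a loss is necessary and computes it. The main idea is to measure the input and the output in Wasserstein distances of different orders. An attention layer then loses integrability but remains Lipschitz. Estimates of this kind can be composed across layers, and we prove that the composed estimate is still optimal. A single interpolation at the end yields the sharp H\"older exponent.

\subsection{Main Contributions}
We work with measures satisfying $\mu(\|x\|>R)\le\alpha e^{-R^2/\beta}$ and prove the following.
\begin{enumerate}[label={(C\arabic*)},leftmargin=*]
\item \textbf{Propagation of tails.} We find the optimal growth of $\beta$ along a transformer with given bounds on its weights (Section~\ref{sec:tails}).
\item \textbf{Optimal regularity.} Transformers are Lipschitz from $\W_p$ to $\W_q$ for large $p$. We compute the threshold and the optimal H\"older exponent for \emph{each} multi-head layer (Theorem~\ref{thm:layer}), and their exact worst-case values for \emph{each} depth and choice of weight bounds (Theorem~\ref{thm:deep}). These are our main results.
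\item \textbf{Sample complexity.} The sampling error of the output is at most a constant times that of the input, under arbitrary dependence between tokens. For independent tokens in high dimension, the rate $\widetilde O(N^{-\gamma/d})$ of \citet{cole} improves to $O(N^{-1/d})$ (Section~\ref{sec:samples}).
\item \textbf{Cross-attention.} We find the optimal exponent with respect to the context. It can be strictly smaller than that of self-attention with the same weights (Section~\ref{sec:cross}).
\item \textbf{Other tails.} For tails of order $e^{-R^k}$, every H\"older exponent below one holds in $\W_1$ if $k>2$, and no positive exponent holds if $k<2$ (Section~\ref{sec:other}).
\end{enumerate}

\subsection{Related Work}
\paragraph{Regularity of transformers.}
The closest work is that of \citet{cole}, whose model and input classes we adopt and whose Theorems~3.4 and~3.5 we sharpen. \citet{kim} showed that dot-product attention is not globally Lipschitz. Bounds for compactly supported measures are due to \citet{vuckovic} and \citet{castin24}, and are used by \citet{baptista} for networks with normalization. \citet{castin25} showed that attention acts affinely on Gaussian measures. \citet{hargenrader} study heavy-tailed inputs, on which softmax attention may be undefined.

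\paragraph{Sample complexity of transformers.}
\citet{bohbot} and \citet{boursier} prove sampling rates for attention on sub-Gaussian tokens. The former identify an \emph{attention horizon}, of which our parameter $\kappa$ is an isotropic analog. \citet{yang} obtains sharp sampling exponents for one head on independent Gaussian tokens by optimizing over rare queries and keys. \citet{baptista} bound the output Wasserstein error of post-norm networks by a multiple of the input error plus $N^{-1/2}$, assuming strong sub-Gaussianity and further tail conditions. These results compare a measure with its own samples. Our main theorems compare two arbitrary measures in a sub-Gaussian class.

\paragraph{Sources of the methods.}
Differentiating attention with respect to token positions, and testing it on measures with a light and distant atom, both appear in the work of \citet{castin24}. Reducing an operator bound to indicator functions is the restricted-type method of \citet{steinweiss}. Our moment bound uses the Gibbs variational inequality.

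\subsection{Notation}
We write $\|\cdot\|$ for the Euclidean and operator norms, $\Ball_R$ for the closed centered ball of radius $R$, and $a_+=\max(a,0)$. For a random vector $Z$, let $\|Z\|_p=(\E\|Z\|^p)^{1/p}$. The distance $\W_p(\mu,\nu)$ is the minimum of $\|X-Y\|_p$ over $X\sim\mu$ and $Y\sim\nu$. All Wasserstein orders lie in $[1,\infty)$. The constant $C$ may change between occurrences and never depends on the input measures. We write $f\asymp g$ if $f/g$ is bounded above and below by positive constants.

\section{Background}
\subsection{Mean-Field Transformers}
A score matrix $A$ and a measure $\mu$ define a Markov kernel and its mean,
\[
K^A_\mu(x,dy)=\frac{e^{\ip{x}{Ay}}\,\mu(dy)}{\int e^{\ip{x}{Az}}\,\mu(dz)},
\qquad M^A_\mu(x)=\int y\,K^A_\mu(x,dy).
\]
We write $K^A_\mu f(x)=\int f(y)K_\mu^A(x,dy)$. A multi-head self-attention layer on $\R^d$ is the map
\begin{equation}\label{eq:layer}
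\Gamma(\mu,x)=x+\sum_{h=1}^H U_hM^{A_h}_\mu(x),\qquad \Gamma[\mu]=\Gamma(\mu,\cdot)_\#\mu ,
\end{equation}
where $U_h$ is the product of the output and value matrices of head $h$. We call the layer \emph{reduced} if $H\ge1$, the $A_h$ are pairwise distinct, and every $U_h$ is nonzero. Any layer other than the identity becomes reduced after merging heads with equal score matrices and deleting those with $U_h=0$.

A transformer $\T$ of depth $L$ is the composition of the blocks $\mu\mapsto(\phi_\ell)_\#\Gamma_\ell[\mu]$ for $\ell=1,\dots,L$. Here $\phi_\ell$ is a shallow ReLU network without biases, which may change the dimension. We denote the output measure by $\T[\mu]$. Given positive numbers $(a_\ell,u_\ell,\Lambda_\ell)_{\ell=1}^L$, let $\cT$ be the class of all depth-$L$ transformers, with any dimensions and numbers of heads, such that
\[
\max_h\|A_{\ell,h}\|\le a_\ell,\qquad \sum_h\|U_{\ell,h}\|\le u_\ell,\qquad \operatorname{Lip}(\phi_\ell)\le\Lambda_\ell .
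\]

\subsection{Sub-Gaussian Classes and H\"older Exponents}
Fix $\alpha\ge1$ and $\beta>0$. Let $\sg_{\alpha,\beta}$ be the set of probability measures with $\mu(\|x\|>R)\le\alpha e^{-R^2/\beta}$ for all $R>0$. Integrating this bound gives
\begin{equation}\label{eq:moment}
\int e^{\|x\|^2/\beta'}\,\mu(dx)\le 1+\frac{\alpha\beta}{\beta'-\beta}\qquad\text{for all }\beta'>\beta .
\end{equation}
In particular, each moment is bounded on $\sg_{\alpha,\beta}$, independently of the dimension. Conversely, if the integral in \eqref{eq:moment} is at most $\alpha'$, then $\mu\in\sg_{\alpha',\beta'}$ by Markov's inequality.

The \emph{optimal H\"older exponent} $\gamma_{p,q}(\T)$ is the supremum of the $\gamma\ge0$ for which some $C$ satisfies
\begin{equation}\label{eq:holder}
\W_q(\T[\mu],\T[\nu])\le C\,\W_p(\mu,\nu)^\gamma\qquad\text{for all }\mu,\nu\in\sg_{\alpha,\beta}.
\end{equation}
The class has finite diameter, so \eqref{eq:holder} holds whenever $0\le\gamma<\gamma_{p,q}(\T)$. We say that $\T$ is \emph{$(p,q)$-Lipschitz} if \eqref{eq:holder} holds with $\gamma=1$.

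\section{Main Results}
We state (C1)--(C5) in order. All proofs are in Appendix~\ref{app:proofs}.

\subsection{Sharp Propagation of Sub-Gaussianity}\label{sec:tails}
\citet[Proposition~3.2]{cole} showed that attention grows at most linearly in the query. We need the best slope. Define
\begin{equation}\label{eq:forward}
\beta_0=\beta,\qquad \kappa_\ell=a_\ell\beta_{\ell-1},\qquad
\beta_\ell=\Lambda_\ell^2(1+u_\ell\kappa_\ell)^2\beta_{\ell-1}.
\end{equation}

\begin{proposition}\label{prop:growth}
For each $\beta'>\beta$ there is $C=C(\alpha,\beta,\beta')$ such that, for all $A$, $x$, and $\mu\in\sg_{\alpha,\beta}$,
\begin{equation}\label{eq:growth}
\Bigl(\int\|y\|^2K^A_\mu(x,dy)\Bigr)^{1/2}\le\beta'\|A^\top x\|+C .
\end{equation}
For each $\beta''>\beta_L$ there is $\alpha''$ such that every $\T\in\cT$ maps $\sg_{\alpha,\beta}$ into $\sg_{\alpha'',\beta''}$. This last assertion is false for every $\beta''<\beta_L$.
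\end{proposition}

\subsection{Optimal Regularity of Transformers on Sub-Gaussian Domains}\label{sec:holder}
For $B\in\R^{d\times d}$ and $t\in(0,1]$, define
\begin{equation}\label{eq:Theta}
\Theta_B(t)=\min_{x\in\R^d,\ c\ge\|x\|^2}\Bigl\{tc+\Bigl(1-\|B^\top x\|+\bigl(\ip{x}{Bx}-c\bigr)_+\Bigr)_+\Bigr\}.
\end{equation}
The choice $x=0$, $c=0$ gives the value $1$. Hence the minimum may be restricted to $c\le1/t$, and $\Theta$ is jointly continuous. Dropping the inner positive part shows that $\Theta_B(t)\ge G_{\|B\|}(t)>0$, where
\begin{equation}\label{eq:G}
G_\kappa(t)=\min_{s\ge0}\bigl\{ts^2+(1-\kappa s)_+\bigr\}=
\begin{cases}1-\kappa^2/(4t),&\kappa^2\le2t,\\ t/\kappa^2,&\kappa^2\ge2t.\end{cases}
\end{equation}
We have $\Theta_B=G_{\|B\|}$ whenever $\ip{x}{Bx}\le\|x\|^2$ for all $x$. Also,
\begin{equation}\label{eq:Glower}
G_\kappa(t)\ge t\min_{s\ge0}\bigl\{s^2+(1-\kappa s)_+^2\bigr\}=\frac{t}{1+\kappa^2}.
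\end{equation}

\begin{theorem}\label{thm:layer}
Let $\Gamma$ be any reduced layer on $\R^d$, $d\ge1$. Let $q\ge1$ and set
\[
\theta=\min\Bigl\{\frac1q,\ \min_{1\le h\le H}\Theta_{\beta A_h}\Bigl(\frac1q\Bigr)\Bigr\}.
\]
Then $\Gamma$ is $(p,q)$-Lipschitz on $\sg_{\alpha,\beta}$ for every $p>1/\theta$. Moreover,
\[
\gamma_{p,q}(\Gamma)=\min\{1,p\theta\}\qquad\text{for every }p\ge1 .
\]
\end{theorem}

To read \eqref{eq:Theta}, take $\beta=1$ and let $\lambda$ be large. Place a key of mass $e^{-\lambda}$ at distance $\sqrt\lambda$ from the origin, and a query of mass $e^{-c\lambda}$ at $\sqrt\lambda\,x$. The key competes for the attention of the query with the bulk of the measure and with the query itself. The outer positive part in \eqref{eq:Theta} is the decay rate of the weight that the key wins, and $tc$ accounts for the mass of the query. The theorem says that no perturbation has a worse exponent than removing such a key, and that distinct heads cannot cancel its effect.

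\begin{remark}\label{rem:compare}
Let $p=q=1$ and $\kappa=\beta\max_h\|A_h\|>0$. The exponent of \citet[Theorem~3.4]{cole} is at most $1/(1+\max\{5\kappa,10\alpha^2\kappa^3\})$. By \eqref{eq:Glower}, the optimal exponent is always strictly larger. It also does not depend on $\alpha$. For a single head with $U\ne0$, it is as follows.
\[
\begin{array}{c|cccc}
 & \kappa\le1 & 1\le\kappa\le\sqrt2 & \sqrt2\le\kappa\le3 & \kappa\ge3\\ \hline
\beta A=-\kappa I & 1-\kappa^2/4 & 1-\kappa^2/4 & \kappa^{-2} & \kappa^{-2}\\
\beta A=+\kappa I & 1-\kappa^2/4 & 1-\kappa/4 & 1-\kappa/4 & (\kappa-1)^{-2}
\end{array}
\]
For the last row, note that $c=\|x\|^2$ is optimal when $t=1$. Thus $\Theta_{\kappa I}(1)=\min_{s\ge0}\max\{s^2,1-\kappa s(1-s)\}$ for $\kappa\ge1$. At $\kappa=1$, the exponent improves from at most $1/11$ to $3/4$.
\end{remark}

For a deep network, the tail parameter moves forward through \eqref{eq:forward}, while the Wasserstein order moves backward through
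\begin{equation}\label{eq:backward}
t_L=1/q,\qquad t_{\ell-1}=\min\{t_\ell,\ G_{\kappa_\ell}(t_\ell)\}.
\end{equation}

\begin{theorem}\label{thm:deep}
Fix any depth $L$ and any positive weight bounds $(a_\ell,u_\ell,\Lambda_\ell)_{\ell=1}^L$.
\begin{enumerate}[label=(\roman*)]
\item Every $\T\in\cT$ is $(p,q)$-Lipschitz on $\sg_{\alpha,\beta}$ for $p>1/t_0$, with a constant that depends only on $\alpha,\beta,p,q$, and the weight bounds. For all $p\ge1$, we have $\gamma_{p,q}(\T)\ge\min\{1,pt_0\}$.
\item There is $\T_*\in\cT$, with one head per layer and input dimension $2\cdot3^{L-1}$, such that
\[
\gamma_{p,q}(\T_*)=\min\{1,pt_0\}\qquad\text{for all }\alpha,\beta,p,q .
\]
\end{enumerate}
\end{theorem}

For $q\ge2$, the recursion \eqref{eq:backward} can be solved, and
\[
\min_{\T\in\cT}\gamma_{q,q}(\T)=\prod_{\ell=1}^L\min\{1,\kappa_\ell^{-2}\}.
\]
For $q=1$, suppose that $\kappa_\ell\le\kappa\le1$ for all $\ell$. Then $t_0\ge(1+\sqrt{1-\kappa^2})/2$ at every depth, because this number is a fixed point of $G_\kappa$. Multiplying one-layer $\W_1$ exponents, even the optimal ones, would give only $(1-\kappa^2/4)^L$.

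When the $\kappa_\ell$ grow, the exponent deteriorates very quickly. This happens already for the simplest weights, and in dimension one.

\begin{corollary}\label{cor:identity}
Let $\T_L$ have $L$ blocks on $\R^d$, each with one head, $A=U=I$, and $\phi=\mathrm{id}$. There is $c>0$, depending only on $\beta$, such that for all large $L$,
\[
(1+\beta)^{-3^L}\le\gamma_{1,1}(\T_L)\le e^{-c\,3^L}.
\]
\end{corollary}

\subsection{Sample Complexity of Transformers}\label{sec:samples}
Theorem~\ref{thm:deep} is deterministic and its threshold is free of $\alpha$. It therefore applies to empirical measures without any independence assumption. Write $t_0(\beta)$ to display the dependence of $t_0$ on $\beta$.

\begin{corollary}\label{cor:samples}
Let $\T\in\cT$. Let $x_1,\dots,x_N\in\R^d$ each have law $\mu\in\sg_{\alpha,\beta}$, and put $\mu_N=\frac1N\sum_i\delta_{x_i}$.
\begin{enumerate}[label=(\roman*)]
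\item If $p>1/t_0(\beta)$ and $\delta\in(0,1)$, then with probability at least $1-\delta$,
\[
\W_q(\T[\mu_N],\T[\mu])\le C_\delta\,\W_p(\mu_N,\mu).
\]
\item If the $x_i$ are independent, $q=1$, $p>1/t_0(3\beta)$, and $p\ne d/2$, then
\[
\E\,\W_1(\T[\mu_N],\T[\mu])\le C\,N^{-1/\max\{d,2p\}} .
\]
\end{enumerate}
The constants do not depend on $N$, on $\mu$, or on the joint law of the tokens.
\end{corollary}

The number $t_0$ does not depend on $d$. For $d>2/t_0(3\beta)$, part (ii) thus gives the rate $N^{-1/d}$, which is the worst-case rate of $\E\,\W_1(\mu_N,\mu)$ itself. In this range it removes both the H\"older exponent and the logarithms from \citet[Theorem~3.7]{cole}. We do not claim optimality for smaller $d$.

\subsection{Mean-Field Cross-Attention}\label{sec:cross}
Now allow $A_h,U_h\in\R^{d'\times d}$ in \eqref{eq:layer}. For a context $\mu$ on $\R^d$ and a query measure $\eta$ on $\R^{d'}$, write $\Gamma[\mu,\eta]=\Gamma(\mu,\cdot)_\#\eta$.

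\begin{theorem}\label{thm:cross}
Let $\Gamma$ be reduced and $\kappa=\beta\max_h\|A_h\|$. If $p>1/G_\kappa(1/q)$ and $r>q$, then
\[
\W_q(\Gamma[\mu,\eta],\Gamma[\nu,\eta'])\le C\bigl(\W_p(\mu,\nu)+\W_r(\eta,\eta')\bigr)
\qquad\text{for all }\mu,\nu,\eta,\eta'\in\sg_{\alpha,\beta}.
\]
If $p\le1/G_\kappa(1/q)$, then the optimal H\"older exponent of $\mu\mapsto\Gamma[\mu,\eta]$ from $\W_p$ to $\W_q$, uniformly over $\eta\in\sg_{\alpha,\beta}$, equals $pG_\kappa(1/q)$.
\end{theorem}

Only the norms of the score matrices matter here, because a query no longer attends to itself. For $p=q=1$, the exponent is the first row of the table in Remark~\ref{rem:compare}.

\begin{remark}
The exponent printed in \citet[Theorem~3.9]{cole} tends to one as $\max_h\|A_h\|\to\infty$, which Theorem~\ref{thm:cross} rules out. The two constants that define it appear to have been interchanged in the final balancing step of that proof.
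\end{remark}

\subsection{Consequences for Other Tail Conditions}\label{sec:other}
For real $k>1$, let $\mathcal P^{(k)}_{\alpha,\beta}$ be the set of probability measures with $\mu(\|x\|>R)\le\alpha e^{-R^k/\beta}$ for all $R>0$. An attention layer is well defined on each of these classes. The Gaussian case $k=2$ is the exact boundary for H\"older continuity.

\begin{corollary}\label{cor:tails}
If $k>2$, then every transformer is $(p,q)$-Lipschitz on $\mathcal P^{(k)}_{\alpha,\beta}$ for all $p>q$, and is H\"older from $\W_q$ to $\W_q$ with every exponent below one. If $1<k<2$, then a reduced layer with some $A_h\ne0$ has no positive H\"older exponent on $\mathcal P^{(k)}_{\alpha,\beta}$, for any $p$ and $q$.
\end{corollary}

\section{Conclusion}
On sub-Gaussian data, transformers are Lipschitz up to a loss of integrability, and the size of that loss determines their H\"older exponent. We computed it for every attention layer, and in the worst case over deep networks with given weight bounds. Three questions remain. We have not decided whether \eqref{eq:holder} holds at the optimal exponent when $p$ is at or below the Lipschitz threshold. A particular deep network can be more regular than the worst one in its class, and we have no formula for its exponent. Finally, the dimension of our extremal network is exponential in the depth, so the exact worst case in a fixed small dimension is open.

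\appendix
\section{Proofs}\label{app:proofs}

\subsection{Proofs for Section~\ref{sec:tails}: Sharp Propagation of Sub-Gaussianity}

\begin{proof}[Proof of Proposition~\ref{prop:growth}]
Put $\xi=A^\top x$ and $D=\int e^{\ip{\xi}{y}}\mu(dy)$, and let $s<\infty$ be the left side of \eqref{eq:growth}. Jensen's inequality gives $\log D\ge-C\|\xi\|$ and
\[
\log\int e^{\|y\|^2/\beta'}\mu(dy)
=\log\int De^{\|y\|^2/\beta'-\ip{\xi}{y}}K^A_\mu(x,dy)
\ge \frac{s^2}{\beta'}-\|\xi\|s+\log D .
\]
The left side is bounded by \eqref{eq:moment}. So $s^2-C^2\le\beta'\|\xi\|(s+C)$ for one sufficiently large $C$. Dividing by $s+C$ proves \eqref{eq:growth}.

Consequently, the first block satisfies $\|\phi_1(\Gamma_1(\mu,x))\|\le b\|x\|+C$ with $b=\Lambda_1(1+u_1a_1\beta')$. Its output gives mass at most $\alpha\exp(-(R-C)_+^2/(b^2\beta))$ to the complement of $\Ball_R$. For each $\beta''>b^2\beta$, this is at most $\alpha''e^{-R^2/\beta''}$ for a suitable $\alpha''$. Taking $\beta'$ close to $\beta$ covers every $\beta''>\beta_1$. Induction and the continuity of \eqref{eq:forward} give the claim at depth $L$. The optimality of $\beta_L$ is shown at the end of the proof of Theorem~\ref{thm:deep}(ii).
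\end{proof}

\subsection{Proofs for Section~\ref{sec:holder}: Optimal Regularity}

\subsubsection*{Stability estimates}
The main estimate concerns the attention kernel as a linear operator.

\begin{proposition}\label{prop:kernel}
The inequality $\|K^A_\mu f\|_{L^q(\eta)}\le C\|f\|_{L^p(\mu)}$ holds uniformly over $\mu,\eta\in\sg_{\alpha,\beta}$ in each of the following cases:
\begin{enumerate}[label=(\alph*)]
\item $\eta=\mu$ and $p\,\Theta_{\beta A}(1/q)>1$;
\item $\beta\|A\|\le\kappa$ and $p\,G_\kappa(1/q)>1$. Here $A$ may be rectangular, and $C=C(\alpha,\kappa,p,q)$.
\end{enumerate}
\end{proposition}

\begin{proof}
Dilating by $\beta^{-1/2}$ reduces to measures in $\sg_{\alpha,1}$ and the score matrix $B=\beta A$. Write $K=K^B_\mu$ and $t=1/q$. Let $\vartheta=\Theta_B(t)$ in case (a) and $\vartheta=G_\kappa(t)$ in case (b). In both cases $0<\vartheta\le1$.

\emph{Step 1: bounded sets of keys.} Let $r\ge1$, and let $E\subset\Ball_r$ satisfy $\mu(E)\le\alpha e^{-(r-1)^2}$. We claim that
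\begin{equation}\label{eq:step1}
\|K\mathbf 1_E\|_{L^q(\eta)}\le e^{-\vartheta r^2+Cr}.
\end{equation}
Since $K\mathbf 1_E\le1$, the queries outside $\Ball_{\sqrt q\,r}$ contribute at most $(\alpha e^{-qr^2})^{1/q}\le\alpha e^{-\vartheta r^2}$. For $x\in\Ball_{\sqrt q\,r}$, the hypothesis on $E$ and Jensen's inequality give, respectively,
\begin{equation}\label{eq:numden}
\int_Ee^{\ip{x}{By}}\mu(dy)\le e^{-r^2+r\|B^\top x\|+Cr},\qquad
\int e^{\ip{x}{By}}\mu(dy)\ge e^{-Cr}.
\end{equation}

In case (a), partition $\Ball_{\sqrt q\,r}$ into at most $Cr^d$ Borel cells of diameter at most one. Let $Q$ be a cell of positive mass, pick $z\in Q$, and set $c=\max\{\|z\|^2,-\log\mu(Q)\}$. The tail bound gives $\mu(Q)\le\alpha e^{-(\|z\|-1)_+^2}$, so
\[
e^{-c}\le\mu(Q)\le e^{-c+Cr}.
\]
For $x,y\in Q$, we have $\ip{x}{By}\ge\ip{z}{Bz}-Cr$. Integrating over $y\in Q$ gives a second lower bound on the denominator. Together with \eqref{eq:numden}, it shows that
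\[
\int e^{\ip{x}{By}}\mu(dy)\ge\exp\bigl((\ip{z}{Bz}-c)_+-Cr\bigr)\qquad\text{for }x\in Q .
\]
Using $K\mathbf 1_E\le1$ again, we obtain
\[
\|\mathbf 1_QK\mathbf 1_E\|_{L^q(\mu)}
\le\exp\Bigl(-tc-\bigl(r^2-r\|B^\top z\|+(\ip{z}{Bz}-c)_+\bigr)_++Cr\Bigr)
\le e^{-\vartheta r^2+Cr}.
\]
The last inequality holds because $(z/r,c/r^2)$ is admissible in \eqref{eq:Theta}. Summing over the cells proves \eqref{eq:step1}, since $Cr^d\le e^{C'r}$.

In case (b), use instead the shells $Q_j=\{x\in\Ball_{\sqrt q\,r}: j\le\|x\|<j+1\}$ for integers $0\le j\le\sqrt q\,r$. Then $\eta(Q_j)\le\alpha e^{-j^2}$. By \eqref{eq:numden} and \eqref{eq:G},
\[
\|\mathbf 1_{Q_j}K\mathbf 1_E\|_{L^q(\eta)}\le\exp\bigl(-tj^2-(r^2-\kappa rj)_++Cr\bigr)\le e^{-\vartheta r^2+Cr}.
\]
Summing over $j$ proves \eqref{eq:step1} with a constant free of the dimensions.

\emph{Step 2: arbitrary sets.} Fix $\vartheta'\in(1/p,\vartheta)$. Let $\mu(E)=e^{-R^2}$ with $R\ge0$; null sets are trivial. Split $E$ into $E_1=E\cap\Ball_{R+1}$ and $E_j=E\cap(\Ball_{R+j}\setminus\Ball_{R+j-1})$ for $j\ge2$. Step~1 applies to $E_j$ with $r=R+j$. Hence
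\[
\|K\mathbf 1_E\|_{L^q(\eta)}\le\sum_{j\ge1}e^{-\vartheta(R+j)^2+C(R+j)}
\le C\sum_{j\ge1}e^{-\vartheta'(R+j)^2}\le C\mu(E)^{\vartheta'}.
\]

\emph{Step 3: functions.} Let $\|f\|_{L^p(\mu)}=1$. The layer cake formula and the inequalities of Minkowski and Markov give
\[
\|Kf\|_{L^q(\eta)}\le\int_0^\infty\|K\mathbf 1_{\{|f|>s\}}\|_{L^q(\eta)}\,ds
\le C\int_0^\infty\min\{1,s^{-p\vartheta'}\}\,ds .
\]
The last integral is finite because $p\vartheta'>1$.
\end{proof}

We pass to the nonlinear map by differentiating along a coupling.

\begin{proposition}\label{prop:coupling}
Let $r>q$. Let $X_0,X_1,Y_0,Y_1$ be random vectors with laws in $\sg_{\alpha,\beta}$, and let $\mu_i$ be the law of $Y_i$. Then
\[
\|M^A_{\mu_1}(X_1)-M^A_{\mu_0}(X_0)\|_q\le C\bigl(\|X_1-X_0\|_r+\|Y_1-Y_0\|_p\bigr)
\]
in each of the following cases:
\begin{enumerate}[label=(\alph*)]
\item $(X_0,X_1)=(Y_0,Y_1)$ and $p\,\Theta_{\beta A}(1/q)>1$;
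\item $\beta\|A\|\le\kappa$ and $p\,G_\kappa(1/q)>1$. Here $C=C(\alpha,\beta,\kappa,p,q,r)$.
\end{enumerate}
\end{proposition}

\begin{proof}
For $\tau\in[0,1]$, let $X_\tau=(1-\tau)X_0+\tau X_1$ and $Y_\tau=(1-\tau)Y_0+\tau Y_1$. Their laws $\eta_\tau$ and $\mu_\tau$ lie in $\sg_{2\alpha,\beta}$ by a union bound, and they coincide in case (a). Put $Z=Y_1-Y_0$.

Fix a deterministic path $x_\tau=x_0+\tau v$. Let $\widetilde\E$ denote expectation with weight proportional to $e^{\ip{x_\tau}{AY_\tau}}$. All exponential moments of $\|Y_0\|+\|Y_1\|$ are finite, so we may differentiate under the expectation:
\[
\frac{d}{d\tau}M^A_{\mu_\tau}(x_\tau)
=\widetilde\E\Bigl[Z+\bigl(Y_\tau-\widetilde\E Y_\tau\bigr)\bigl(\ip{v}{AY_\tau}+\ip{x_\tau}{AZ}\bigr)\Bigr].
\]
By \eqref{eq:growth}, $\widetilde\E\|Y_\tau\|^2\le C(1+\|x_\tau\|)^2$. Setting $f_\tau(y)=\E[(1+\|Y_\tau\|)\|Z\|\mid Y_\tau=y]$, we deduce that
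\begin{equation}\label{eq:derivative}
\Bigl\|\frac{d}{d\tau}M^A_{\mu_\tau}(x_\tau)\Bigr\|\le C(1+\|x_\tau\|)^2\bigl(\|v\|+K^A_{\mu_\tau}f_\tau(x_\tau)\bigr).
\end{equation}
By continuity of $\Theta$ and $G$, there are $q'\in(q,r)$ and $p'\in(1,p)$ for which the hypothesis still holds with $(p',q')$ in place of $(p,q)$. Substitute $x_\tau=X_\tau$ in \eqref{eq:derivative}. H\"older's inequality, the moment bounds, and Proposition~\ref{prop:kernel} give
\[
\Bigl\|\frac{d}{d\tau}M^A_{\mu_\tau}(X_\tau)\Bigr\|_q
\le C\bigl(\|X_1-X_0\|_{q'}+\|K^A_{\mu_\tau}f_\tau\|_{L^{q'}(\eta_\tau)}\bigr)
\le C\bigl(\|X_1-X_0\|_r+\|f_\tau\|_{L^{p'}(\mu_\tau)}\bigr).
\]
By the conditional Jensen inequality and H\"older's inequality, $\|f_\tau\|_{L^{p'}(\mu_\tau)}\le C\|Z\|_p$. Integration over $\tau$ finishes the proof.
\end{proof}

\subsubsection*{A single layer}
All counterexamples use the following observation. Suppose that $a>0$ and that pairs $\mu,\nu\in\sg_{\alpha,\beta}$, indexed by $\lambda\to\infty$, satisfy
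\begin{equation}\label{eq:test}
\W_p(\mu,\nu)\le e^{-a\lambda+o(\lambda)},\qquad \W_q(\T[\mu],\T[\nu])\ge e^{-b\lambda+o(\lambda)}.
\end{equation}
Then $\gamma_{p,q}(\T)\le b/a$.

\begin{proof}[Proof of Theorem~\ref{thm:layer}]
\emph{Step 1: stability.} If $p>1/\theta$, then $p>q$. Apply Proposition~\ref{prop:coupling}(a) to each head, with $r=p$ and a $\W_p$-optimal coupling. This shows that $\Gamma$ is $(p,q)$-Lipschitz. Lemma~\ref{lem:interp} then gives $\gamma_{p,q}(\Gamma)\ge\min\{1,p\theta\}$ for all $p\ge1$.

\emph{Step 2: the residual connection.} Let $\mu=(1-m)\delta_0+m\delta_z$ and $\nu=\delta_0$, where $0<\|z\|\le1$. For all small $m$, uniformly in $z$, we have $\mu\in\sg_{1,\beta}$ and $\Gamma(\mu,z)=z+O(m\|z\|)$. Since $\Gamma[\nu]=\delta_0$,
\[
\W_q(\Gamma[\mu],\Gamma[\nu])\ge\tfrac12m^{1/q}\|z\|,\qquad \W_p(\mu,\nu)=m^{1/p}\|z\| .
\]
Letting $z\to0$ gives $\gamma_{p,q}(\Gamma)\le1$. Letting $m\to0$ gives $\gamma_{p,q}(\Gamma)\le p/q$.

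Write $t=1/q$ and $B_h=\beta A_h$. It remains to prove that $\gamma_{p,q}(\Gamma)\le pb$ whenever $\min_h\Theta_{B_h}(t)<b<1$.

\emph{Step 3: choice of a query and a key.} Define
\[
g_h(x,y,c)=\|y\|^2-\ip{x}{B_hy}+(\ip{x}{B_hx}-c)_+,\qquad g=\min_hg_h .
\]
By \eqref{eq:Theta}, there are $x$, $c\ge\|x\|^2$, and a unit vector $y$ with $tc+g_+<b$. If $g\le0$, replace $(x,c)$ by $(\tau x,\tau^2c)$ with $\tau\in[0,1]$. Since $g=1$ at $\tau=0$, some $\tau$ makes $g$ positive and as small as we wish. After increasing $c$ slightly, we see that the open set
\[
\mathcal O=\bigl\{(x,y,c): c>\|x\|^2,\ g>0,\ tc+g<b\|y\|^2\bigr\}
\]
is nonempty. Choose a point of $\mathcal O$ at which the $g_h$ are pairwise distinct, $c\ne\|y\|^2$, and
\[
\ip{x}{B_hx}\ne c,\qquad U_hy\ne0,\qquad U_h(y-x)\ne0\qquad\text{for all }h .
\]
This is possible because each condition fails only on a Lebesgue null set. For the first condition, let $h\ne k$. For almost every $x$ we have $(B_h-B_k)^\top x\ne0$, and then $g_h-g_k$ is a nonconstant affine function of $y$.

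\emph{Step 4: three atoms.} Let $R=\sqrt{\beta\lambda}$, $m_1=\frac12e^{-c\lambda}$, $m_2=\frac12e^{-\|y\|^2\lambda}$, and $m_0=1-m_1-m_2$. The measures
\begin{equation}\label{eq:three}
\mu=m_0\delta_0+m_1\delta_{Rx}+m_2\delta_{Ry},\qquad \nu=m_0\delta_0+m_1\delta_{Rx}+m_2\delta_0
\end{equation}
lie in $\sg_{1,\beta}$, and $\W_p(\mu,\nu)\le R\|y\|e^{-\|y\|^2\lambda/p}$. Put
\[
S_h=m_1e^{\lambda\ip{x}{B_hx}},\qquad E_h=m_2e^{\lambda\ip{x}{B_hy}},\qquad D_h=1-m_1+S_h .
\]
A direct computation gives
\[
M^{A_h}_\mu(Rx)-M^{A_h}_\nu(Rx)
=R\,\frac{E_h\bigl(y-(S_h/D_h)x\bigr)+m_2(S_h/D_h)x}{D_h+E_h-m_2}.
\]
As $\lambda\to\infty$, we have $D_h\ge1/2$ and $E_h/D_h\asymp e^{-g_h\lambda}\to0$, and $S_h/D_h$ tends to $0$ or $1$. Also $m_2=o(e^{-g\lambda})$, since $g<b\|y\|^2<\|y\|^2$. Therefore the unique head with $g_h=g$ dominates the sum in \eqref{eq:layer}. Its limiting direction is $U_hy$ or $U_h(y-x)$, and neither vanishes. Hence
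\[
\|\Gamma(\mu,Rx)-\Gamma(\nu,Rx)\|\asymp Re^{-g\lambda}.
\]
The masses $m_0,m_1,m_2$ have distinct exponential rates, so Lemma~\ref{lem:atoms} applies to the two outputs for large $\lambda$. It gives $\W_q(\Gamma[\mu],\Gamma[\nu])\ge C^{-1}e^{-(tc+g)\lambda}$. By \eqref{eq:test}, $\gamma_{p,q}(\Gamma)\le p(tc+g)/\|y\|^2<pb$.
\end{proof}

\subsubsection*{Deep transformers}
\begin{proof}[Proof of Theorem~\ref{thm:deep}(i)]
Let $p>1/t_0$. Choose numbers $\beta'_\ell>\beta_\ell$. By Proposition~\ref{prop:growth}, the inputs to block $\ell$ lie in a fixed class $\sg_{\alpha',\beta'_{\ell-1}}$. Set $p_L=q$, and choose $p_{L-1},\dots,p_0$ successively so that
\[
1/p_{\ell-1}<\min\bigl\{1/p_\ell,\ G_{a_\ell\beta'_{\ell-1}}(1/p_\ell)\bigr\}.
\]
Since $G$ is jointly continuous, taking all the gaps small ensures that $p_0\le p$. Apply Proposition~\ref{prop:coupling}(b) with $X_i=Y_i$ and $r=p_{\ell-1}$. It shows that block $\ell$ is Lipschitz from $\W_{p_{\ell-1}}$ to $\W_{p_\ell}$, with constant at most $\Lambda_\ell(1+Cu_\ell)$. Compose these bounds and use $\W_{p_0}\le\W_p$. The H\"older bound follows from Lemma~\ref{lem:interp}.
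\end{proof}

To attain this bound, a network must enlarge its tokens at the maximal rate \eqref{eq:forward} and, at the same time, pass a perturbation from rarer tokens to more common ones. We arrange the tokens in a ternary tree. In each layer, a query has two keys. The first enlarges it, and the second can hand it the perturbation.

\begin{proof}[Proof of Theorem~\ref{thm:deep}(ii)]
\emph{Step 1: the network.} For $0\le\ell\le L$, let $\cW_\ell$ be the set of words of length $L-\ell$ in the letters $\mathtt0,\mathtt1,\mathtt2$. Let $V_\ell=\R^{\cW_\ell}$, with standard basis $(e_w)$. Define $\psi_\ell\colon V_{\ell-1}\to V_\ell\times V_\ell$ by
\[
\psi_\ell(z)=\bigl((z_{\mathtt0w})_{w\in\cW_\ell},\ (\max\{z_{\mathtt1w},z_{\mathtt2w}\})_{w\in\cW_\ell}\bigr).
\]
This map is $1$-Lipschitz. It is a shallow ReLU network without biases, since $a=a_+-(-a)_+$ and $\max\{a,b\}=a+(b-a)_+$. Block $\ell$ of $\T_*$ acts on $x=(x',x'')\in V_\ell\times V_\ell$ and has the weights
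\[
\ip{x}{A_\ell y}=a_\ell\ip{x'}{y''},\qquad U_\ell y=(u_\ell y'',0),\qquad \phi_\ell(x)=\psi_{\ell+1}(\Lambda_\ell x'),
\]
where $\psi_{L+1}$ is the identity on $V_L=\R$. Then $\T_*\in\cT$. On an input $\sum_im_i\delta_{\psi_1(z_i^0)}$, the output is $\sum_im_i\delta_{z_i^L}$, where
\begin{equation}\label{eq:dynamics}
(x_i',x_i'')=\psi_\ell(z_i^{\ell-1}),\qquad
P_{ij}=\frac{m_je^{a_\ell\ip{x_i'}{x_j''}}}{\sum_km_ke^{a_\ell\ip{x_i'}{x_k''}}},\qquad
z_i^\ell=\Lambda_\ell\Bigl(x_i'+u_\ell\sum_jP_{ij}x_j''\Bigr).
\end{equation}

\emph{Step 2: the inputs.} Put $\rho_\ell=\max\{\kappa_\ell,2t_\ell/\kappa_\ell\}$. The minimum defining $G_{\kappa_\ell}(t_\ell)$ is attained at $s=1/\rho_\ell$, so
\begin{equation}\label{eq:rho}
\rho_\ell^2\,G_{\kappa_\ell}(t_\ell)=t_\ell+\rho_\ell(\rho_\ell-\kappa_\ell).
\end{equation}
Fix $\zeta>0$ and a small $\delta\in(0,1/2)$. Let $\hat\beta_\ell,\hat\kappa_\ell$ be given by \eqref{eq:forward} started from $\hat\beta_0=(1-\delta)\beta$. Then $\hat\kappa_\ell<\kappa_\ell\le\rho_\ell$. Assign sizes to words by $s(\emptyset)=1$ and
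\[
s(\mathtt0w)=s(w),\qquad s(\mathtt1w)=\hat\kappa_\ell s(w),\qquad s(\mathtt2w)=\rho_\ell s(w)\qquad(w\in\cW_\ell,\ 1\le\ell\le L).
\]
For each $i\in\cW_0$, take a token with
\[
m_i=\tfrac12\,3^{-L}e^{-(1-\delta)s(i)^2\lambda},\qquad z_i^0=(\hat\beta_0\lambda)^{1/2}s(i)\,e_i .
\]
One more token, the \emph{bulk}, starts at $0$ and carries the remaining mass, which is at least $1/2$. These tokens define the input $\mu$.

Call layer $\ell$ \emph{active} if $t_{\ell-1}<t_\ell$. Let $w_L=\emptyset$. Let $w_{\ell-1}=\mathtt2w_\ell$ if layer $\ell$ is active, and $w_{\ell-1}=\mathtt0w_\ell$ otherwise. The \emph{carrier} at level $\ell$ is the token $j_\ell=\mathtt0^\ell w_\ell$. Its size $\sigma_\ell=s(w_\ell)$ does not depend on $\delta$. The second input $\nu$ is obtained by adding $e^{-\zeta\lambda}e_{j_0}$ to $z^0_{j_0}$.

For large $\lambda$, every token of either input other than the bulk satisfies $m_i\le3^{-L}e^{-\|z_i^0\|^2/\beta}$. Hence $\mu,\nu\in\sg_{1,\beta}$. Moreover,
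\begin{equation}\label{eq:input}
\W_p(\mu,\nu)\le\exp\bigl(-(\zeta+(1-\delta)\sigma_0^2/p)\lambda\bigr).
\end{equation}

\emph{Step 3: positions and weights.} Call a quantity \emph{negligible} if it is $O(e^{-c\lambda})$ for some $c>0$. A token is \emph{alive at level $\ell$} if it has the form $\mathtt0^\ell w$ with $w\in\cW_\ell$. We claim that for both inputs, up to negligible errors,
\begin{equation}\label{eq:nominal}
z^\ell_{\mathtt0^\ell w}=(\hat\beta_\ell\lambda)^{1/2}s(w)\,e_w,\qquad z_i^\ell=0\quad\text{if $i$ is not alive at level $\ell$}.
\end{equation}
This holds at level $0$. Assume it at level $\ell-1$. For $w\in\cW_\ell$, call $\mathtt0^{\ell}w$ a \emph{query}, and call $\mathtt0^{\ell-1}\mathtt1w$ and $\mathtt0^{\ell-1}\mathtt2w$ its first and second \emph{keys}. Put $b_w=(\hat\beta_{\ell-1}\lambda)^{1/2}s(w)$. Up to negligible errors, these three tokens have $(x',x'')$ equal to
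\begin{equation}\label{eq:triple}
(b_we_w,0),\qquad(0,\hat\kappa_\ell b_we_w),\qquad(0,\rho_\ell b_we_w),
\end{equation}
and every token that is neither a query nor a key is at the origin. So all scores are negligible, except those of a query against its own two keys. Because the bulk contributes to each denominator,
\begin{equation}\label{eq:offtree}
P_{ij}\le Cm_j\qquad\text{unless $i$ is a query and $j$ is one of its keys.}
\end{equation}
We have $a_\ell b_w^2=\hat\kappa_\ell s(w)^2\lambda$. The unnormalized weights that the query gives to its first and second keys are therefore of order
\[
\exp\bigl(\delta\hat\kappa_\ell^2s(w)^2\lambda\bigr)\qquad\text{and}\qquad
\exp\bigl((\hat\kappa_\ell\rho_\ell-(1-\delta)\rho_\ell^2)s(w)^2\lambda\bigr),
\]
and its other unnormalized weights sum to $O(1)$. Thus the query gives all but a negligible weight to its first key. The weight of its second key is
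\begin{equation}\label{eq:second}
\asymp e^{-g_\ell s(w)^2\lambda},\qquad\text{where}\quad
g_\ell=(\rho_\ell-\hat\kappa_\ell)\bigl((1-\delta)\rho_\ell-\delta\hat\kappa_\ell\bigr)>0 .
\end{equation}
By \eqref{eq:offtree}, a token that is not a query gives all but a negligible weight to the bulk. Since $\Lambda_\ell(1+u_\ell\hat\kappa_\ell)b_w=(\hat\beta_\ell\lambda)^{1/2}s(w)$, equation \eqref{eq:dynamics} now yields \eqref{eq:nominal} at level $\ell$.

The weight estimates used only the positions $(x_i',x_i'')$ up to negligible errors. They therefore hold uniformly along the line segment joining the two configurations $(x_i',x_i'')_i$ that arise from $\mu$ and $\nu$.

\emph{Step 4: the perturbation.} Define
\[
r_\ell=\zeta+\sum_{k\le\ell,\ k\text{ active}}g_k\sigma_k^2 .
\]
For active $k$, identity \eqref{eq:rho} shows that $g_k\sigma_k^2\to t_{k-1}\sigma_{k-1}^2-t_k\sigma_k^2$ as $\delta\to0$. For the other $k$, this difference is zero. Hence
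\begin{equation}\label{eq:telescope}
r_\ell\longrightarrow\zeta+t_0\sigma_0^2-t_\ell\sigma_\ell^2\qquad\text{as }\delta\to0 .
\end{equation}
In particular, $r_L-r_\ell\to t_\ell\sigma_\ell^2-t_L<\sigma_\ell^2$. We take $\delta$ small enough that
\begin{equation}\label{eq:margin}
r_\ell+(1-\delta)\sigma_\ell^2>r_L\qquad\text{for }0\le\ell\le L .
\end{equation}
Call a quantity \emph{noise} if it is negligible after multiplication by $e^{r_L\lambda}$. Let $\Delta_i^\ell$ be the value of $z_i^\ell$ for $\nu$ minus its value for $\mu$. We prove the following by induction on $\ell$.
\begin{enumerate}[label=(I\arabic*)]
\item $\Delta^\ell_{j_\ell}=h_\ell(e_{w_\ell}+o(1))$ for a positive scalar $h_\ell=e^{-r_\ell\lambda+o(\lambda)}$.
\item $\Delta_i^\ell$ is noise for every $i\ne j_\ell$ that is alive at level $\ell$.
\item $m_i\Delta_i^\ell$ is noise for every token $i$, including the bulk.
\end{enumerate}
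For $i=j_\ell$, statement (I3) follows from (I1) and \eqref{eq:margin}. In particular, all three statements hold at level $0$.

Assume them at level $\ell-1$. Let $\xi_i=(\xi_i',\xi_i'')$ be the difference between the two values of $(x_i',x_i'')$, so that $\|\xi_i\|\le\|\Delta_i^{\ell-1}\|$. By (I1),
\[
\xi_{j_{\ell-1}}=\begin{cases}h_{\ell-1}\bigl((0,e_{w_\ell})+o(1)\bigr)&\text{if layer $\ell$ is active},\\
h_{\ell-1}\bigl((e_{w_\ell},0)+o(1)\bigr)&\text{otherwise}.\end{cases}
\]
In the active case, we used that coordinate $\mathtt2w_\ell$ of this token exceeds coordinate $\mathtt1w_\ell$ for both inputs, by \eqref{eq:nominal}.

Let $M_i$ and $\Sigma_i$ be the mean and covariance of $(x_j'')_j$ under the weights $(P_{ij})_j$. Along the segment from Step~3, the derivative of $z_i^\ell/\Lambda_\ell$ is
\begin{equation}\label{eq:jacobian}
(I+u_\ell a_\ell\Sigma_i)\xi_i'
+u_\ell\sum_jP_{ij}\Bigl[\xi_j''+a_\ell\ip{x_i'}{\xi_j''}(x_j''-M_i)\Bigr].
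\end{equation}
All positions are $O(\sqrt\lambda)$, and each row of $P$ puts all but a negligible weight on one token. So $\Sigma_i$ is negligible, and the $j$th summand is $O(\lambda P_{ij}\|\xi_j\|)$. If $j$ is not a key of $i$, this summand is noise by \eqref{eq:offtree} and (I3). If $j$ is a key of $i$ and $j\ne j_{\ell-1}$, it is noise by (I2). The only remaining case is that layer $\ell$ is active and $(i,j)=(j_\ell,j_{\ell-1})$. By \eqref{eq:triple}, the summand then equals
\begin{equation}\label{eq:signal}
P_{ij}\,h_{\ell-1}\,\hat\kappa_\ell(\rho_\ell-\hat\kappa_\ell)\sigma_\ell^2\lambda\,\bigl(e_{w_\ell}+o(1)\bigr),
\end{equation}
uniformly along the segment.

Now integrate \eqref{eq:jacobian} along the segment. If layer $\ell$ is active, then $\xi'_{j_\ell}$ is noise by (I2), and (I1) follows from \eqref{eq:second} and \eqref{eq:signal}. Otherwise $j_\ell=j_{\ell-1}$, and (I1) follows from the first term of \eqref{eq:jacobian}. In both cases, the noise is of lower order because $r_\ell\le r_L$.

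For $i\ne j_\ell$, we get $\|\Delta_i^\ell\|\le C\|\Delta_i^{\ell-1}\|+\text{noise}$, which gives (I3). It also gives (I2), since a token $i\ne j_\ell$ that is alive at level $\ell$ is alive at level $\ell-1$ and differs from $j_{\ell-1}$. This completes the induction.

\emph{Step 5: conclusion.} Only $j_L$ is alive at level $L$. By \eqref{eq:nominal}, it lies at distance $\asymp\sqrt\lambda$ from all other tokens of both outputs. Every coupling must therefore move its mass by at least $\|\Delta^L_{j_L}\|$. This gives
\[
\W_q(\T_*[\mu],\T_*[\nu])\ge m_{j_L}^{1/q}\|\Delta^L_{j_L}\|
=\exp\bigl(-((1-\delta)t_L+r_L)\lambda+o(\lambda)\bigr).
\]
Combine this with \eqref{eq:input} and \eqref{eq:test}, and let $\delta\to0$. By \eqref{eq:telescope},
\[
\gamma_{p,q}(\T_*)\le\frac{\zeta+t_0\sigma_0^2}{\zeta+\sigma_0^2/p}.
\]
The right side tends to $pt_0$ as $\zeta\to0$ and to $1$ as $\zeta\to\infty$. With part (i), this proves (ii).

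Finally, $\T_*[\mu]$ has an atom of mass $\asymp e^{-(1-\delta)\lambda}$ at distance $(\hat\beta_L\lambda)^{1/2}+o(1)$ from the origin. If all these outputs lie in one class $\sg_{\alpha'',\beta''}$, then $\beta''\ge\hat\beta_L/(1-\delta)$. Letting $\delta\to0$ gives $\beta''\ge\beta_L$, which completes the proof of Proposition~\ref{prop:growth}.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:identity}]
Here $\kappa_\ell=\beta_{\ell-1}$ and $1+\beta_\ell\le(1+\beta_{\ell-1})^3$. By \eqref{eq:Glower}, $t_0\ge\prod_\ell(1+\kappa_\ell)^{-2}\ge(1+\beta)^{-3^L}$. Theorem~\ref{thm:deep}(i) gives the first inequality.

For the second, let $\mu$ be the centered Gaussian of variance $v_0=\beta/2$ on a coordinate axis. Let $\nu$ be its image under the projection onto $\Ball_R$. Both lie in $\sg_{1,\beta}$, and $\W_1(\mu,\nu)\le Ce^{-R^2/(2v_0)}$. A centered Gaussian of variance $v$ has attention mean $vx$ for $x$ on its axis \citep{castin25}. So $\T_L[\mu]$ is Gaussian with variance $v_L$, where $v_\ell=(1+v_{\ell-1})^2v_{\ell-1}$. On the other hand, each block at most doubles the radius of a compact support. Therefore, as $R\to\infty$,
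\[
\W_1(\T_L[\mu],\T_L[\nu])\ge\T_L[\mu]\bigl(\|x\|>2^LR+1\bigr)=\exp\Bigl(-(1+o(1))\frac{4^LR^2}{2v_L}\Bigr).
\]
By \eqref{eq:test}, $\gamma_{1,1}(\T_L)\le4^Lv_0/v_L$. Since $v_\ell\to\infty$ and $v_\ell\ge v_{\ell-1}^3$, there is $c>0$ with $\log v_L\ge2c\,3^L$ for large $L$. The claim follows.
\end{proof}

\subsection{Proofs for Section~\ref{sec:samples}: Sample Complexity}
\begin{proof}[Proof of Corollary~\ref{cor:samples}]
(i) By continuity, $p\,t_0(\beta')>1$ for some $\beta'>\beta$. By \eqref{eq:moment} and Markov's inequality, $\int e^{\|x\|^2/\beta'}d\mu_N\le C/\delta$ with probability at least $1-\delta$. We may take $C\ge\alpha$. On this event, both $\mu$ and $\mu_N$ lie in $\sg_{C/\delta,\beta'}$, and Theorem~\ref{thm:deep}(i) applies.

(ii) By \eqref{eq:moment}, $e^{\|x_1\|^2/(3\beta)}$ has bounded mean and variance. Chebyshev's inequality gives a fixed $\alpha'\ge\alpha$ such that $\mu_N\in\sg_{\alpha',3\beta}$ outside an event of probability at most $C/N$. Outside that event, the output error is at most $C\W_p(\mu_N,\mu)$. We use the following case of \citet[Theorem~1]{fg}: if $p\ne d/2$ and $\mu$ has finite moments of all orders, then
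\[
\E\,\W_p(\mu_N,\mu)^p\le C\bigl(N^{-1/2}+N^{-p/d}\bigr),
\]
where $C$ depends only on $p$, $d$, and one sufficiently high moment of $\mu$. By Jensen's inequality, this part of the expectation is at most $CN^{-1/\max\{d,2p\}}$.

Attention means lie in the convex hull of the tokens. Hence the output error is always at most $C(1+\max_i\|x_i\|)$. Moreover,
\[
\E\max_i\|x_i\|^2\le2\beta\log\sum_i\E e^{\|x_i\|^2/(2\beta)}\le C(1+\log N).
\]
By the Cauchy--Schwarz inequality, the exceptional event contributes at most $C((1+\log N)/N)^{1/2}$. This is of lower order because $p>1$.
\end{proof}

\subsection{Proofs for Section~\ref{sec:cross}: Cross-Attention}
\begin{proof}[Proof of Theorem~\ref{thm:cross}]
The Lipschitz estimate follows from Proposition~\ref{prop:coupling}(b), applied with optimal couplings of $(\eta,\eta')$ and of $(\mu,\nu)$. Let $t=1/q$. When $pG_\kappa(t)\le1$, Lemma~\ref{lem:interp} then gives every exponent below $pG_\kappa(t)$.

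For the converse, fix $b>G_\kappa(t)$. Set $g_h=\|y\|^2-\beta\ip{x}{A_hy}$ and $g=\min_hg_h$. Using top singular vectors of a score matrix of largest norm, we find $x$, $c=\|x\|^2$, and a unit vector $y$ with $tc+g_+<b$. The scaling and null-set argument in Step~3 of the proof of Theorem~\ref{thm:layer} then gives a point $(x,y,c)$ with $c>\|x\|^2$, $g>0$, and $tc+g<b\|y\|^2$, at which the $g_h$ are pairwise distinct and every $U_hy$ is nonzero. With $R,m_1,m_2$ as in \eqref{eq:three}, take
\[
\eta=(1-m_1)\delta_0+m_1\delta_{Rx},\qquad \mu=(1-m_2)\delta_0+m_2\delta_{Ry},\qquad\nu=\delta_0 .
\]
Then $M^{A_h}_\nu=0$ and $M^{A_h}_\mu(Rx)=(\frac12+o(1))e^{-g_h\lambda}Ry$. One head dominates, and Lemma~\ref{lem:atoms} gives $\W_q(\Gamma[\mu,\eta],\Gamma[\nu,\eta])\ge C^{-1}e^{-(tc+g)\lambda}$. Since $\W_p(\mu,\nu)\le R\|y\|e^{-\|y\|^2\lambda/p}$, no exponent above $pb$ is valid.
\end{proof}

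\subsection{Proof of Corollary~\ref{cor:tails}}
\begin{proof}
Let $k>2$. For each $\beta'>0$, there is $\alpha'$ with $\mathcal P^{(k)}_{\alpha,\beta}\subset\sg_{\alpha',\beta'}$. As $\beta'\to0$, every $\kappa_\ell$ tends to zero, so $t_0(\beta')\to1/q$. Theorem~\ref{thm:deep}(i) and Lemma~\ref{lem:interp} give the first claim.

Let $1<k<2$ and $A_h\ne0$. Take $\beta'$ so large that $\kappa=\beta'\|A_h\|>2$. In \eqref{eq:Theta}, choose $c=1/\kappa$ and a top left singular vector $x$ of norm $1/\kappa$. This shows that $\Theta_{\beta'A_h}(1/q)\le1/\kappa$. The measures \eqref{eq:three}, built with $\beta'$ and $b=2/\kappa$, therefore rule out every exponent above $2p/\kappa$. They are supported in a ball of radius $O(\sqrt\lambda)$, and their mass away from the origin is exponentially small in $\lambda$. Since $\lambda^{k/2}=o(\lambda)$, they belong to $\mathcal P^{(k)}_{\alpha,\beta}$ for large $\lambda$. Now let $\beta'\to\infty$.
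\end{proof}

\section{Auxiliary Lemmas}

The first lemma turns a loss of integrability into a H\"older exponent.

\begin{lemma}\label{lem:interp}
If $1\le p<r$ and $0<\gamma<p/r$, then $\W_r(\mu,\nu)\le C\,\W_p(\mu,\nu)^\gamma$ on $\sg_{\alpha,\beta}$. Consequently, an operator that is $(r,q)$-Lipschitz for all $r>1/\theta$ satisfies $\gamma_{p,q}\ge\min\{1,p\theta\}$ for all $p\ge1$.
\end{lemma}
\begin{proof}
Define $s\in(r,\infty)$ by $1/r=\gamma/p+(1-\gamma)/s$. For a $\W_p$-optimal coupling $(X,Y)$, H\"older's inequality gives $\|X-Y\|_r\le\|X-Y\|_p^\gamma\|X-Y\|_s^{1-\gamma}$. The last factor is bounded by \eqref{eq:moment}. The second claim is immediate if $p>1/\theta$. Otherwise, let $r$ decrease to $1/\theta$.
\end{proof}

The second lemma shows that the displacement of one atom cannot be hidden by the motion of atoms with very different masses.

\begin{lemma}\label{lem:atoms}
Let $m_1,\dots,m_n>0$ sum to one, and suppose that any two of them differ by a factor of at least $3$. Let $\rho=\sum_jm_j\delta_{y_j}$ and $\rho'=\sum_jm_j\delta_{y_j'}$, where the points need not be distinct. Then
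\[
\W_q(\rho,\rho')\ge\frac{(m_i/2)^{1/q}}{2n}\,\|y_i-y_i'\|\qquad\text{for every }i .
\]
\end{lemma}
\begin{proof}
We may assume that $r=\|y_i-y_i'\|/(2n)>0$. Among the at most $2n$ points $y_j,y_j'$, let $S$ be the set of those that can be reached from $y_i$ by steps of length less than $r$ between these points. Then $y_i'\notin S$. Hence $\rho(S)-\rho'(S)=\sum_j\epsilon_jm_j$, with $\epsilon_j\in\{-1,0,1\}$ and $\epsilon_i=1$. The largest nonzero term has modulus at least $m_i$, and the moduli of the other terms sum to at most half of it. So $|\rho(S)-\rho'(S)|\ge m_i/2$. Any coupling must move at least this much mass between $S$ and the remaining points, over a distance of at least $r$.
\end{proof}

\end{document}
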